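# Repetition without Martingales: A Short Regret Proof for Stochastic Bandits under Priming Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit stochastic bandits in which an arm pays only if it has been played often enough in the recent past (wear-in), but not too often (wear-out). The main theorem of Agrawal and Tulabandhula (2020) bounds the regret of their algorithm WI-UCB using the square root of the mean wear-in $\mathbb E[D]$. This theorem is false as stated: we show that no algorithm satisfies it. We prove a corrected bound, linear in $\mathbb E[D]$ and valid on every instance, by one application of Hoeffding's inequality and a counting step. For the gap-based regret that the original proof estimates, our result implies the published inequality, with its constants, whenever $\mathbb E[D]\le\log T$. The same holds for the full regret if the threshold parameter lies below all gaps. The argument also gives the published worst-case rate under both effects, provided paired arms are alternated instead of drawn at random.

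## 1 INTRODUCTION

A user may ignore an advertisement until it has been repeated, and may tire of it afterwards. Agrawal and Tulabandhula (2020), henceforth AT, model this priming effect as a bandit problem with censored rewards. A reward is accrued only when the number of recent plays of the arm lies between two random thresholds. Their algorithm WI-UCB plays arms in long blocks and eliminates them in phases, following Auer and Ortner (2010).

The difficulty is that censoring depends on the learner's own history. AT handle this with five lemmas, three imported martingale results and a four-case regret analysis. Their approach comes from the work of Pike-Burke et al. (2018) on delayed, aggregated feedback, and also appears in Agrawal and Tulabandhula (2018). Our phase lengths and our additive penalty have the same form as those of Pike-Burke et al.

Malik et al. (2023) give an elimination algorithm for the related tallying bandits. It discards the first half of every block, and its guarantee scales with the memory length instead of the mean wear-in. Malik et al. (2022, Proposition 1) prove a lower bound in that setting of order memory length times number of arms. Our Proposition 1 is its counterpart for wear-in.

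Several of our ingredients are known. Manegueu et al. (2020) bound the bias of censored rewards by a sum of tail probabilities. Lancewicki et al. (2021) bracket missing rewards between optimistic and pessimistic values. Drawing rewards in advance and arguing on a single good event are textbook devices (Lattimore and Szepesvári, 2020; Slivkins, 2019).

**Our Results and Techniques:** Elimination needs only a lower bound on the rewards of the best arm and an upper bound on those of its rival. We therefore pretend that the best arm loses its history at the start of every block, and that the rival is never censored. The resulting variables are independent and do not depend on the run of the algorithm. One inequality for their difference shows both that the best arm survives and that poor arms leave on time.

The complete proof of the corrected theorem is in Section 3. AT's Theorem 1 cannot be proved as printed. Corollary 1 recovers it under two conditions, and we show that neither can be dropped. Table 1 lists the worst-case rates for $K$ arms, horizon $T$ and window $N$. Throughout, $L=\log T$ (natural logarithm) and $d=\mathbb E[D]$.

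| Setting | Source | Regret |
|---|---|---|
| Wear-in | Claimed by AT, refuted here | $O(\sqrt{KTL}+KL\sqrt d)$ |
| Wear-in | Any algorithm (Proposition 1) | $\ge (K-1)(d-1)/2$ |
| Wear-in | WI-UCB (Corollary 2) | $O(\sqrt{KTL}+KLd)$ |
| Both effects | Claimed by AT | $O(K\sqrt{TL}+K^2L\sqrt{Nd})$ |
| Both effects | Alternating WI/WO-UCB (Corollary 3) | $O(K\sqrt{TL}+K^2Ld)$ |

*Table 1: Claimed and proved rates.*

## 2 PROBLEM DEFINITION

There are $K\ge2$ arms and $T\ge2$ rounds. Arm $j$ has rewards in $[0,1]$ with mean $\mu_j$. Fix a best arm $j^*$, with mean $\mu^*$, and put $\Delta_j=\mu^*-\mu_j$.

**Priming Effect:** Let $J_t$ be the arm played in round $t$, and let $f_t$ count its plays in rounds $t-N,\dots,t$. If round $t$ is the $s$-th play of arm $j$, the learner receives and observes

$$X_t=R_{j,s}\,\mathbb I[D_{j,s}\le f_t\le Z_{j,s}].\tag{1}$$

Here $R_{j,s}$ is a reward of arm $j$. The thresholds are distributed as $D\in\{0,\dots,a\}$ and $Z\in\{b,\dots,N\}$, where $a<b\le N$. The triples $(R_{j,s},D_{j,s},Z_{j,s})$ are independent over $(j,s)$ and drawn in advance. Indexing them by plays instead of rounds does not change the law of the interaction. The learner knows $T$ and $d$.

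**Goal:** For a benchmark policy $\pi$, whose rewards $X_t^\pi$ are censored according to its own history, define

$$R_T=\mathbb E\sum_{t=1}^T X_t^\pi-\mathbb E\sum_{t=1}^T X_t,\qquad G_T=\mathbb E\sum_{t=1}^T\Delta_{J_t}.\tag{2}$$

AT state their theorem for the regret $R_T$, while their proof estimates the gap regret $G_T$. We bound both.

*The published bound:* For $\lambda>0$, let

$$\mathcal K_0=\{i\ne j^*:\Delta_i\le\lambda\},\qquad \mathcal K_1=\{i:\Delta_i>\lambda\},\qquad \mathcal K_2=\{i:\Delta_i>0\},$$

and let $\gamma=\max\{\Delta_i:\Delta_i\le\lambda\}$. Set

$$B_\lambda(x)=\sum_{i\in\mathcal K_1}\left(\Delta_i+\frac{64L}{\Delta_i}+\frac{64L}{3}+32\sqrt{xL\log\frac4{\Delta_i}}+\frac{4\Delta_i}{T}\right)+\frac{32|\mathcal K_2|}{T}+T\gamma.\tag{3}$$

AT's Theorem 1 asserts $R_T\le B_\lambda(d)$ under wear-in. Their maximum is over $\Delta_i<\lambda$, which leaves arms with $\Delta_i=\lambda$ unaccounted for. We read this as a misprint, and our counterexamples do not depend on it.

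## 3 WEAR-IN EFFECT

In this section the upper threshold in (1) is absent.

> **Algorithm 1: WI-UCB (AT).** The input is a sequence $0=n_0<n_1<\cdots$. Put $\tilde\Delta_m=2^{1-m}$. Initially all arms are active. While at least two are active, run phases $m=1,2,\dots$:
>
> 1. Play each active arm for $n_m-n_{m-1}$ consecutive rounds.
> 2. For each active $j$, let $\overline X_{m,j}$ be the average of its $n_m$ observations.
> 3. Eliminate every active $j$ for which some active $j'$ has $\overline X_{m,j'}-\overline X_{m,j}>\tilde\Delta_m$.
>
> Once a single arm remains, keep playing it. Stop as soon as $T$ rounds have been played.

**Benchmark Policy:** As in AT, $\pi$ plays $j^*$ in every round.

We choose

$$n_m=\left\lceil\frac{3L}{\tilde\Delta_m^2}+\frac{2md}{\tilde\Delta_m}\right\rceil.\tag{4}$$

For $\Delta_i>0$, let $m_i=\lceil\log_2(4/\Delta_i)\rceil$, so that $\Delta_i/4<\tilde\Delta_{m_i}\le\Delta_i/2$.

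**Theorem 1.** *For every instance and every $\lambda>0$, WI-UCB with phase lengths (4) satisfies*

$$G_T\le\sum_{i\in\mathcal K_1}\left(\Delta_i+\frac{48L}{\Delta_i}+8m_id\right)+T\gamma+\frac1T,\tag{5}$$

$$R_T\le\sum_{i\in\mathcal K_1}\left(\Delta_i+\frac{48L}{\Delta_i}+10m_id\right)+T\gamma+\frac1T+d+d|\mathcal K_0|\log_2(4T).\tag{6}$$

Two corollaries follow by arithmetic, given in Appendix A.2.

**Corollary 1 (the published inequality).** *Suppose that $d\le\log T$, or more generally that*

$$m_id\le\tfrac32(1+1/\Delta_i)L\quad\text{for all }i\in\mathcal K_1.\tag{7}$$

*Then $G_T\le B_\lambda(d)$. If also $\mathcal K_0=\emptyset$, then $R_T\le B_\lambda(d)$.*

**Corollary 2.** *For all $T\ge K$ and all $d$, we have $R_T=O(\sqrt{KTL}+KLd)$.*

The proof of Theorem 1 starts from two observations. Call the plays of one arm within one phase a *block*, and count the final stretch of a sole survivor as a block too.

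First, at the $k$-th play of a block we have $f_t\ge\min\{k,N\}$. The reward is therefore accrued whenever the current wear-in threshold is less than $k$. The probabilities $q_k=\mathbb P(D\ge k)$ satisfy

$$\sum_{k\ge1}q_k=d.\tag{8}$$

Second, if phase $m\ge2$ begins, then $T>2n_{m-1}\ge6L\cdot4^{m-2}\ge4^{m-1}$. So there are at most $M=\frac12\log_2(4T)$ phases. Note that $M\le3L\le n_1$.

**Lemma 1.** *With probability at least $1-T^{-2}$, every completed phase $m$ in which $j^*$ and another arm $i$ are active satisfies*

$$\overline X_{m,j^*}-\overline X_{m,i}>\Delta_i-\tilde\Delta_m.\tag{9}$$

**Proof.** If $Kn_1>T$, no phase is completed. Otherwise there are at most $KM\le T$ pairs $(i,m)$, so it suffices to bound the failure probability of each by $T^{-3}$.

For $l\ge1$ and $n_{l-1}<s\le n_l$, define

$$Y_s=R_{j^*,s}\,\mathbb I[D_{j^*,s}<s-n_{l-1}].$$

Suppose phase $m$ is completed with both arms active, and let $s\le n_m$. The $s$-th play of $j^*$ had position $s-n_{l-1}$ in its block, so it paid at least $Y_s$. The $s$-th play of $i$ paid at most $R_{i,s}$. Hence

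$$n_m(\overline X_{m,j^*}-\overline X_{m,i})\ \ge\ S:=\sum_{s=1}^{n_m}(Y_s-R_{i,s}).$$

The variable $S$ is defined whatever the algorithm does. It is a sum of $2n_m$ independent terms, each in an interval of length one. By (8), $\mathbb ES\ge n_m\Delta_i-md$. Since $n_m\tilde\Delta_m\ge md$, Hoeffding's inequality (Appendix A.1) and (4) give

$$\mathbb P\big(S\le n_m(\Delta_i-\tilde\Delta_m)\big)\le e^{-(n_m\tilde\Delta_m-md)^2/n_m}\le e^{-n_m\tilde\Delta_m^2+2md\tilde\Delta_m}\le T^{-3}.\qquad\square$$

**Proof of Theorem 1.** Let $E$ be the event of Lemma 1. The right side of (9) is always at least $-\tilde\Delta_m$, so on $E$ the arm $j^*$ is never eliminated. For $m=m_i$ it is at least $\tilde\Delta_m$, so on $E$ no arm $i\in\mathcal K_1$ is played after phase $m_i$. Thus, on $E$,

$$\sum_{t=1}^T\Delta_{J_t}\le\sum_{i\in\mathcal K_1}\Delta_in_{m_i}+T\gamma.\tag{10}$$

Off $E$ the sum is at most $T$, which contributes at most $1/T$ in expectation. Since $\Delta_in_{m_i}\le\Delta_i+48L/\Delta_i+8m_id$, this proves (5).

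For (6), let $k_t$ be the position of round $t$ in its block. The past determines $J_t$ and $k_t$, and given the past, $X_t$ has mean at least $\max\{0,\mu_{J_t}-q_{k_t}\}$. The benchmark earns at most $T\mu^*$ in expectation. Therefore

$$R_T\le\mathbb E\sum_{t=1}^T\min\{1,\Delta_{J_t}+q_{k_t}\}.\tag{11}$$

Again the complement of $E$ contributes at most $1/T$. On $E$, the arms other than $j^*$ have at most $H=\sum_{i\in\mathcal K_1}m_i+M|\mathcal K_0|$ blocks. Every completed phase contains one of these, so $j^*$ has at most $H+1$ blocks. By (8), $\sum_tq_{k_t}\le(2H+1)d$. Adding this to (10) proves (6). $\square$

**Why a correction is needed:** AT's Lemma 1 bounds only the upward deviation of an empirical mean, so it can discard the expected reward lost to censoring. Their Theorem 1 also uses that lemma for the downward deviation of the best arm, where this loss cannot be discarded. The next result shows that no other argument or choice of phase lengths restores the claim.

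**Proposition 1.** *Let $D\equiv d$ for an integer $1\le d<N$. Let $0<\Delta\le1$ and $T\ge Kd/\Delta$. Consider the $K$ instances in which one arm has constant reward $1$ and the others have constant reward $1-\Delta$. Every algorithm has $R_T\ge(K-1)(d-1)/2$ on one of them, and $G_T\ge\Delta(K-1)(d-1)/2$ on one of them.*

**Outline of the proof:** An arm reveals nothing before its $d$-th play. On average, half of the other arms must be worn in before the best one is found. The full proof is in Appendix A.2.

For example, take $K=2$, $\Delta=1$, $\lambda=1/2$, $T=10^6$ and $d=2\cdot10^5$. Both lower bounds exceed $99{,}999$, whereas $B_\lambda(d)<64{,}000$. Taking $d=T/2$ and letting $T$ grow also refutes the first row of Table 1.

For general $\Delta$, these instances have $B_{\Delta/2}(d)=O\big(K(L/\Delta+\sqrt{dL/\Delta})\big)$. The claim $R_T\le B_\lambda(d)$ therefore fails once $d\ge CL/\Delta$, for an absolute constant $C$. On this family, condition (7) is necessary up to a factor $O(\log(4/\Delta))$.

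The condition $\mathcal K_0=\emptyset$ cannot be dropped either. With two arms of constant reward $1$ and $D\equiv2$, we have $B_\lambda(d)=0$. If $T>n_1$, WI-UCB loses the first reward of both arms, while the benchmark loses only one. Hence $R_T\ge1$.

## 4 WEAR-IN AND WEAR-OUT EFFECTS

We now restore both thresholds and assume, as AT do, that $a\le N/2<b$. Their algorithm WI/WO-UCB runs Algorithm 1 on *compound arms*, which are pairs $u=\{i,j\}$ of distinct arms with mean $\mu_u=(\mu_i+\mu_j)/2$. In this section $\mu^*$, the gaps, the sets $\mathcal K_0,\mathcal K_1,\mathcal K_2$ and the bound $B_\lambda$ all refer to pairs. AT's Theorem 2 asserts $R_T\le B_\lambda(Nd)$.

AT play a pair by tossing a fair coin in every round. We instead *alternate* its two members, starting each block with a member that was not played in the preceding round. AT discuss alternation as a benchmark in their appendix. We take $n_m$ to be the least even integer that is at least $3L/\tilde\Delta_m^2+4md/\tilde\Delta_m$.

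**Benchmark Policy:** As in AT, $\pi$ chooses uniformly between the two best arms in every round.

**Theorem 2.** *For every $\lambda>0$, alternating WI/WO-UCB satisfies*

$$R_T\le\sum_{u\in\mathcal K_1}\left(2\Delta_u+\frac{48L}{\Delta_u}+20m_ud\right)+T\gamma+1+2d+2d|\mathcal K_0|\log_2(4T).$$

*If $K\ge3$ and $\mathcal K_0=\emptyset$, then $R_T\le B_\lambda(Nd)$, with no further condition on $d$.*

**Corollary 3.** *For all $T\ge K^2$, alternating WI/WO-UCB has $R_T=O(K\sqrt{TL}+K^2Ld)$.*

Since $d\le\sqrt{Nd}$, this implies the rate in AT's Corollary 2 over its whole range.

**Outline of the proof:** No arm is played twice in a row, so wear-out never occurs. Each block wears in two arms, so Section 3 applies with $2d$ in place of $d$. Appendix A.2 has the details.

The original version of the algorithm does not satisfy the published inequality.

**Proposition 2.** *There is an instance with $K=3$ and $\mathcal K_0=\emptyset$ on which WI/WO-UCB, with AT's coin tosses and phase lengths, has $R_T>B_{1/4}(Nd)$ for all large $T$.*

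**Outline of the proof:** Under coin tossing, only a fixed fraction $p$ of the rewards is accrued. This shrinks every gap by the factor $p$ and inflates the logarithmic regret by $1/p$. The full proof is in Appendix A.2.

## 5 CONCLUSION

Comparing the observed rewards with independent ones removes the need for martingale inequalities in the analysis of WI-UCB. The worst-case price of wear-in is linear in $\mathbb E[D]$ up to a logarithmic factor, and alternation removes wear-out altogether. We leave open how much of the logarithm between the lower bound $\Omega(Kd)$ and the additive term $O(Kd\log T)$ is necessary.

## A APPENDIX

### A.1 PRELIMINARIES

Our upper bounds use one external result.

**Hoeffding's inequality** (Hoeffding, 1963, Theorem 2). *If $S$ is a sum of $r$ independent random variables, each taking values in an interval of length one, then $\mathbb P(S\le\mathbb ES-y)\le e^{-2y^2/r}$ for all $y\ge0$.*

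### A.2 ADDITIONAL PROOFS

**Proof of Corollary 1.** Since $\log_2x\le\frac32(x-1)$ for $x\ge1$,

$$m_i\le3+\log_2(1/\Delta_i)\le\tfrac32(1+1/\Delta_i).$$

Thus $d\le L$ implies (7). As $m_i\ge2$, condition (7) gives

$$(10m_i+1)d\le10.5\,m_id\le\frac{16L}{\Delta_i}+\frac{64L}{3}.$$

If $\mathcal K_2=\emptyset$, then $G_T=0$. Otherwise $1/T\le32|\mathcal K_2|/T$, and (5) is at most $B_\lambda(d)$ term by term. If $\mathcal K_0=\emptyset$, then $\mathcal K_1\ne\emptyset$. Charging the lone term $d$ in (6) to any arm of $\mathcal K_1$ gives $R_T\le B_\lambda(d)$. $\square$

**Proof of Corollary 2.** Take $\lambda=\sqrt{KL/T}$ in (6). Then $T\gamma$ and $\sum_{i\in\mathcal K_1}L/\Delta_i$ are both at most $\sqrt{KTL}$. Also $m_i=O(L)$ on $\mathcal K_1$, and $\sum_i\Delta_i\le K\le\sqrt{KT}$. $\square$

**Proof of Proposition 1.** The first $d-1$ plays of any arm pay nothing, and the benchmark earns $T-d+1$.

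Fix the internal randomness of the algorithm, and run it on the reference instance where all arms have reward $1-\Delta$. Rank the arms $1,\dots,K$ by the time of their $d$-th play, placing those without a $d$-th play last in any order. Now raise the reward of one arm $j$, of rank $r$, to $1$. The actions agree with the reference run up to and including the $d$-th play of $j$.

If that play occurs, at least $r$ arms are each played at least $d$ times, and $r-1$ of these are suboptimal. The algorithm then earns at most $T-r(d-1)$. Its shortfall against the benchmark is at least $(r-1)(d-1)$, and its gaps sum to at least $\Delta(r-1)d$.

If that play never occurs, the algorithm earns at most $(1-\Delta)(T-d+1)$ and makes at least $T-d+1$ suboptimal plays. Both its shortfall and its gap sum are at least $\Delta(T-d+1)\ge(K-1)d$.

In either case the shortfall is at least $(r-1)(d-1)$, and the gap sum is at least $\Delta(r-1)(d-1)$. For uniformly random $j$, the mean of $r-1$ is $(K-1)/2$. Averaging over $j$ and the internal randomness proves both claims. $\square$

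**Proof of Theorem 2.** No arm is played in two consecutive rounds, so $f_t\le\lfloor N/2\rfloor+1\le b$. The upper threshold therefore never binds.

Let $k_t$ now count the plays of $J_t$ in the current block, including round $t$. Then $f_t\ge\min\{k_t,\lfloor N/2\rfloor+1\}$. Since $D\le N/2$, the reward is again accrued whenever the wear-in threshold is less than $k_t$. By (8), the sum of $q_{k_t}$ over a block is at most $2d$.

Give each member of each pair its own independent sequence of triples, which leaves the law of the interaction unchanged. After phase $m$, an active pair has used exactly $n_m/2$ triples of each member, and the value of $k_t$ for each triple is fixed in advance. Form $S$ as in Lemma 1, censoring the best pair at these values and leaving its rival $u$ uncensored. Then $S$ has $2n_m$ independent terms and mean at least $n_m\Delta_u-2md$. The proof of Lemma 1 applies with $2d$ for $d$ and $\binom K2$ for $K$. On the resulting event, the best pair survives, no $u\in\mathcal K_1$ is played after phase $m_u$, and there are at most $2H+1$ blocks.

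The benchmark earns at most $T\mu^*$ in expectation, so (11) holds with $\mu^*-\mu_{J_t}$ in place of $\Delta_{J_t}$. Over a block of $u$ of even length $\ell$, these differences sum to $\ell\Delta_u$. Only the last block can have odd length, which adds at most $1/2$. Hence

$$R_T\le\sum_{u\in\mathcal K_1}\Delta_un_{m_u}+T\gamma+2d(2H+1)+\frac12+\frac1T.$$

Substituting $\Delta_un_{m_u}\le2\Delta_u+48L/\Delta_u+16m_ud$ proves the first claim.

For the second claim, $\mathcal K_1$ is nonempty. Write $x_u=\log(4/\Delta_u)\ge2\log2$. If $x_u>L$ for some $u\in\mathcal K_1$, then $B_\lambda(Nd)\ge64L/\Delta_u>T\ge R_T$. Otherwise, using $m_u\le1+x_u/\log2$ and $N\ge2d$,

$$(20m_u+2)d\le\frac{31}{\log2}\,x_ud\le32\sqrt2\,x_ud\le32\sqrt{NdLx_u}.$$

The remaining excess $\Delta_u+1$ is at most $64L/3$. $\square$

**Proof of Corollary 3.** Take $\lambda=K\sqrt{L/T}$ in Theorem 2 and argue as for Corollary 2, with at most $K^2$ pairs. $\square$

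**Proof of Proposition 2.** Take constant rewards $1,1,0$, with $N=3600$, $D\equiv1799$ and $Z\equiv1801$. The pairs have means $1,\frac12,\frac12$. As $T\to\infty$,

$$B_{1/4}(Nd)=2\left(128+\tfrac{64}3\right)L+O(\sqrt L)<299L.$$

Let $p=\mathbb P\big(1799\le1+\mathrm{Bin}(N,\frac12)\le1801\big)$. Each atom of this binomial has mass at most $1/\sqrt N$, so $0<p\le1/20$. After the first $N$ rounds of a block of pair $u$, each reward has mean $p\mu_u$ and depends only on the last $N+1$ coin tosses.

AT's phase lengths (Appendix A.3) satisfy $n_m\ge4L/\tilde\Delta_m^2$, and $n_m=O(L)$ for fixed $m$. Draw the coins of every potential block in advance. For fixed $m$, Chebyshev's inequality shows that, with probability $1-o(1)$, all active pairs have $\overline X_{m,u}=p\mu_u+o(1)$.

Let $m_0$ be the first phase with $\tilde\Delta_{m_0}\le p/2$. With probability $1-o(1)$, both suboptimal pairs are active in phase $m_0$ and are eliminated by the end of phase $m_0+1$. On this event each is played at least $n_{m_0}\ge16L/p^2$ times, and the total number $Q$ of blocks is $O(1)$. Since $Q=O(L)$ always, $\mathbb EQ=o(L)$.

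The length $\ell$ of a block is known at its start, and its conditional expected reward is within $N$ of $\ell p\mu_u$. The benchmark earns at least $pT-N$ in expectation. Therefore

$$R_T\ge(1-o(1))\cdot\frac p2\cdot\frac{32L}{p^2}-N(1+\mathbb EQ)\ge(320-o(1))L.\qquad\square$$

### A.3 THE ORIGINAL PHASE LENGTHS

For wear-in, AT choose

$$n_m=\left\lceil\tilde\Delta_m^{-2}\big(\sqrt L+\sqrt{L+y_m}\big)^2\right\rceil,\qquad y_m=\tilde\Delta_m\left(\tfrac43L+2\sqrt{\tfrac49L^2+4mdL}\right).$$

Under both effects they replace $d$ by $Nd$. From $4L+y\le(\sqrt L+\sqrt{L+y})^2\le4L+2y$, we get

$$\frac{4L}{\tilde\Delta_m^2}+\frac{8L}{3\tilde\Delta_m}\le n_m\le1+\frac{4L}{\tilde\Delta_m^2}+\frac{16L}{3\tilde\Delta_m}+\frac{8\sqrt{mdL}}{\tilde\Delta_m}.$$

Our proof also covers this choice when $d\le L$. Since $2^{m-1}+8/3\ge2m$, these phase lengths are then at least those in (4), which is all that Lemma 1 and (10) require. Substituting the upper bound into (10) gives $G_T\le B_\lambda(d)$ with $m_i$ in place of $\log(4/\Delta_i)$. This changes the square-root term by a factor less than $3/2$ and leaves the other terms as printed.
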